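\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{An Integral Test for Uniqueness of Nash Equilibria in a Class of $N$-Player Games with Controls of Bounded Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a necessary and sufficient condition for uniqueness of the closed-loop Nash equilibrium (NE) in a class of $N$-player stochastic games with controls of bounded velocity. The players have independent Brownian noises, smooth mean field interactions with a nonzero externality, and a convex terminal cost that is steep enough for control to be used. They pay a proportional cost of control plus a strictly convex one, whose optimal speed function is concave and H\"older continuous. The Markovian NE is assumed to switch transversally, which holds on short horizons, and on any horizon for convex games with sufficiently weak interaction. For these games, (i) if an explicit integral determined by the control cost diverges, the Markovian NE is the only NE, and (ii) if it converges, the equilibrium cost vectors from every initial state fill a neighborhood of the Markovian one, although the Nash system has a unique regular solution.

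For a convex cost $|\alpha|^q$ with $q\ge2$, uniqueness thus holds exactly when $q<3$. The purely proportional cost is not covered.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ean} field games (MFGs), introduced in \cite{LL} and \cite{HMC}, serve to approximate the equilibrium value of a game with many players. To speak of \emph{the} value presumes that the $N$-player game has only one. For finite-horizon games with nondegenerate noise there is a good reason to expect this. Equilibria solve a system of backward stochastic differential equations (BSDEs), and when the Hamiltonian of this system is single-valued and Lipschitz, the game has a single value \cite{QZ}. This is backward induction in continuous time.

Many games do not have Lipschitz best responses. How regular must the best response be for backward induction to select one equilibrium? This paper gives an exact answer for a class of games with controls of bounded velocity.

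\paragraph{Bounded velocity and the regularity of the Hamiltonian}
Cao, Guo and Lee \cite{CGL} approximate $N$-player games of singular control by an MFG with bounded velocity. They stress that the usual smoothness assumptions on the Hamiltonian fail in this setting. With a proportional cost, a player waits until her marginal value crosses a threshold and then moves at full speed. An added strictly convex cost, however small, makes her speed a continuous function $a(u)$ of the overshoot $u$. A cost $|\alpha|^q$ gives $a(u)\asymp u^{1/(q-1)}$ near zero. The Lipschitz theory stops at $q=2$, and the bang-bang response of \cite{CGL} corresponds to $q=\infty$.

\paragraph{Our work}
We consider the dynamics and running costs of \cite{CGL} with smooth coefficients, and add a convex control cost and a convex terminal cost. We assume that $a$ is concave and H\"older continuous, that the externality is nonzero, and that the Markovian NE switches transversally. We then show, for every $N\ge2$, that the closed-loop NE is unique if and only if
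\[
\int_0^1\Bigl(1+\int_\delta^\infty a'(u)^2\,du\Bigr)^{-2}\frac{d\delta}{\delta}=\infty .
\]
Uniqueness therefore persists well beyond the Lipschitz range, and it fails at the cubic cost. When it fails, the set of equilibrium costs has full dimension, and another NE is strictly better than the Markovian one for every player. This happens even though best responses are single-valued and the Nash system has a unique regular solution.

A scaling argument explains the exponent. Suppose that a player is given an extra incentive of size $\delta$, but only while she is within $\delta$ of her threshold. She spends a time of order $\delta$ there, so her continuation cost has to fluctuate by $\delta^{3/2}$. Her response changes the costs of the others by $\delta a(\delta)$. If $a(\delta)\gg\sqrt\delta$, small future stakes support larger present ones, and infinitely many such steps can build a nonzero stake out of a zero terminal one. In the critical range the gain has to be collected over many scales, near a point where all players are at their thresholds. The main difficulty is to settle the stakes exactly on almost every path.

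\paragraph{Other related work}
The construction of equilibria from the Nash system goes back to \cite{Fr}, and the BSDE approach to \cite{HLP}. Existence for discontinuous best responses is proved in \cite{HM} and \cite{HMa}. Sets of equilibrium values are studied in \cite{FRZ} and \cite{QZ}. Our result shows that a single-valued, continuous Hamiltonian does not force this set to be a point. Nonuniqueness for quadratic BSDE systems arising from a two-player game appears in \cite{Wa}, whereas our system has linear growth. The limit $N\to\infty$ of closed-loop equilibria is treated in \cite{La}. Here $N$ is fixed.

Several ideas below are borrowed. Steering continuation values forward in time follows \cite{APS} and \cite{Sa}. Supporting cooperation by stakes that vanish at a deadline is the idea behind the revision games of \cite{KK}, where actions are observed and opportunities to act arrive at Poisson times. In our games only the noisy states are observed. The use of a maximal function in place of a Lipschitz constant is familiar from \cite{CD}.

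\section{Problem formulations and main results}

We write $D_j=\partial/\partial x_j$, and $\one$ for the vector of ones. Let $g_\tau$ be the centered Gaussian density with covariance $\tau\,\mathrm{Id}$, and let $P_\tau h=g_\tau*h$. We will often use
\begin{equation}\label{gauss}
|\nabla g_\tau|\le C\tau^{-1/2}g_{2\tau}.
\end{equation}
The letter $C$ denotes positive constants that may depend on $N$ and on the data.

\subsection{The $N$-player game}

\paragraph{Dynamics and costs}
Fix $N\ge2$, a horizon $T$ and a maximal velocity $\theta>0$. For $x\in\R^N$ put
\[
b^i(x)=\frac1N\sum_{j=1}^Nb_0(x_i,x_j),\qquad f^i(x)=\frac1N\sum_{j=1}^Nf_0(x_i,x_j).
\]
Given $(s,x)\in[0,T)\times\R^N$, let $X$ be the canonical process on $[s,T]$, with its filtration augmented under the law of Brownian motion started at $x$. A \emph{strategy} is a progressively measurable process with values in $[-\theta,\theta]$. It may thus depend on the past of all the states. By Girsanov's theorem, a profile $\alpha$ of strategies defines an equivalent law $\mathbb P^\alpha$ under which
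\[
dX^i_t=\bigl(b^i(X_t)+\alpha^i_t\bigr)dt+dW^i_t,\qquad X_s=x,
\]
with $W$ a standard Brownian motion. Any constant volatility $\sigma>0$ reduces to this case by rescaling time. Player $i$ minimizes
\begin{equation}\label{game}\tag{N-BD$_k$}
J^i(\alpha)=\E^\alpha\Bigl[\int_s^T\bigl(f^i(X_t)+c(\alpha^i_t)\bigr)dt+G(X^i_T)\Bigr],\qquad
c(\alpha)=\gamma_1\alpha^++\gamma_2\alpha^-+k(|\alpha|).
\end{equation}
The costs in \cite{CGL} are those with $k=0$ and $G=0$.

\begin{definition}[Closed-loop NE]
A profile $\alpha$ is an \emph{NE} from $(s,x)$ if no player $i$ can lower $J^i$ by changing her own strategy. Profiles that agree $dt\otimes\mathbb P^\alpha$-a.e.\ are identified. The set of vectors $(J^1(\alpha),\dots,J^N(\alpha))$ over all NEs is denoted by $\mathcal E(s,x)$.
\end{definition}

\paragraph{Best responses and the Nash system}
Define the \emph{speed function}
\[
a(u)=\operatorname*{argmax}_{0\le\alpha\le\theta}\{\alpha u-k(\alpha)\},
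\]
which vanishes for $u\le0$ under the assumptions below. The minimum in $H(p)=\min_{|\alpha|\le\theta}\{\alpha p+c(\alpha)\}$ is then attained only at
\[
A(p)=H'(p)=a(-\gamma_1-p)-a(p-\gamma_2).
\]
The Nash system is
\begin{equation}\label{nash}
\partial_tv^i+\tfrac12\Delta v^i+b\cdot\nabla v^i+\sum_{j\ne i}A(D_jv^j)D_jv^i+H(D_iv^i)+f^i=0,\qquad v^i(T,x)=G(x_i).
\end{equation}

\begin{definition}[Markovian NE]
A classical solution $v$ of \eqref{nash} is \emph{regular} if, on $[0,T]\times\R^N$, $\nabla v$ is bounded and uniformly $\frac12$-H\"older in $t$, and $D^2v$ is bounded and uniformly H\"older. We write $p_j=D_jv^j$ and $\varphi^j=A(p_j)$, and call $\varphi(t,X_t)$ the \emph{Markovian NE}.
\end{definition}

By Proposition \ref{char} below, this profile is indeed an NE, with cost $v(s,x)$.

\subsection{Main results}
\subsubsection{Technical assumptions}
\begin{itemize}
\item[(A1).] The functions $b_0,f_0,G$ are smooth, their derivatives of each order $\ge1$ are bounded, and $b_0$ is bounded.

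\item[(A2).] The function $k\in C^1([0,\theta])$ is strictly convex, with $k(0)=k'(0)=0$. The speed function is concave on $[0,\infty)$, and $a(u)\le Cu^\beta$ for some $\beta\in(0,1)$.

It follows that $a$ and $A$ are $\beta$-H\"older, and that the right derivative satisfies $a'(u)\le\theta/u$ for $u>0$.

\item[(A3).] $G''>0$ and $G'(-\infty)<-\gamma_1<\gamma_2<G'(+\infty)$. We define $x_*\in\R$ by $G'(x_*)=-\gamma_1$.

\item[(A4).] (Externality) $e_*:=\partial_yf_0(x_*,x_*)-\gamma_1\partial_yb_0(x_*,x_*)\ne0$, where $\partial_y$ acts on the second argument.

\item[(A5).] (Transversal switching) There are a regular solution $v$ and $\eta>0$ such that, for each $j$, $D_jp_j\ge\eta$ wherever $p_j$ lies in
\[
\mathcal B=\{p:\operatorname{dist}(p,\{-\gamma_1,\gamma_2\})<\eta\}.
\]
We may take $\eta<\min\{1,(\gamma_1+\gamma_2)/2\}$.
\end{itemize}

Assumption (A5) is a quantitative form, near the thresholds, of the monotonicity of feedbacks assumed in \cite{CGL}. It concerns the Markovian NE only and does not restrict the strategies. Proposition \ref{exist} shows that it holds in each of the following cases.
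\begin{itemize}
\item[(i)] $T$ is small enough, depending on $N$ and the data.
\item[(ii)] $T$ is arbitrary, $b_0=\kappa b_1$ and $f_0(x,y)=F(x)+\kappa f_1(x,y)$. Here $b_1,f_1$ are bounded, $F$ is convex and attains its minimum, all three are smooth as in (A1), and $|\kappa|$ is small enough, depending on $N$, $T$ and the data.
\item[(iii)] $T$ is arbitrary, $b_0=0$ and $f_0(x,y)=F_1(x)+F_2(y)$, where $F=F_1+F_2/N$ is convex and attains its minimum.
\end{itemize}

Define
\[
I(\delta)=1+\int_\delta^\infty a'(u)^2\,du,\qquad \mathcal I=\int_0^1\frac{d\delta}{\delta\,I(\delta)^2}.
\]

\begin{mainthm}
Let $N\ge2$ and assume \emph{(A1)--(A4)}. If \emph{(A5)} holds, then $v$ is the only regular solution of \eqref{nash}. Moreover, for every $(s,x)\in[0,T)\times\R^N$:
\begin{itemize}
\item[a).] If \emph{(A5)} holds and $\mathcal I=\infty$, the Markovian NE is the only NE of \eqref{game}.
\item[b).] If \emph{(A5)} holds and $\mathcal I<\infty$, then $\mathcal E(s,x)$ contains an open ball of $\R^N$ centered at $v(s,x)$.
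\item[c).] If $\mathcal I<\infty$, there are uncountably many NEs, whether or not \emph{(A5)} holds.
\end{itemize}
\end{mainthm}

\begin{remark}
Let $k(\alpha)=\varepsilon\alpha^q$ with $q\ge2$ and any $\varepsilon>0$. Then $I$ is bounded if $q<3$, grows like $\log(1/\delta)$ if $q=3$, and grows like a power of $1/\delta$ if $q>3$. Hence $\mathcal I=\infty$ exactly when $q<3$. If $k$ satisfies \emph{(A2)} and equals $\alpha^3\log^m(1/\alpha)$ near zero, then $\mathcal I=\infty$ exactly when $m\ge\frac12$.
\end{remark}

\begin{remark}
The data $b_0=0$, $f_0(x,y)=\sqrt{1+x^2}+y$, $G(x)=2\sqrt{1+x^2}$ and $\gamma_1=\gamma_2=1$ satisfy \emph{(A1)} and \emph{(A3)--(A5)} for all $N\ge2$ and all $T$. In the associated MFG the population does not affect the optimal control, so that MFG has a unique solution on both sides of the test.
\end{remark}

\begin{remark}
The radius of the ball in \emph{b)} depends on $N$ and on $(s,x)$, and we do not estimate it. The H\"older continuity of $a$ is used throughout, so the theorem does not include the case $k=0$.
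\end{remark}

\section{Derivation of the main Theorem}

There are three steps. We first study the Nash system. We then describe all NEs as perturbations of the Markovian one, and construct two elementary perturbations. Finally we prove the three assertions.

\subsection{The Nash system}

\begin{proposition}\label{exist}
Assume \emph{(A1)--(A3)}. Then \eqref{nash} has a regular solution. Every regular solution satisfies the inequality in \emph{(A5)} on some interval $[T-T_0,T]$ with $T_0>0$. In cases \emph{(i)--(iii)}, \emph{(A5)} holds.
\end{proposition}

\begin{proof}
Replace $A$ and $H$ by mollifications. The nonlinearity is then locally Lipschitz, with linear growth uniformly in the mollification. Duhamel's formula and \eqref{gauss} give
\[
\|\nabla v(t)\|_\infty\le C+C\int_t^T(r-t)^{-1/2}\|\nabla v(r)\|_\infty\,dr .
\]
Hence the solution is global and $\nabla v$ is uniformly bounded. The nonlinear terms are therefore bounded, so $\nabla v$ is uniformly H\"older. By (A2), the nonlinear terms are then uniformly H\"older too. Schauder estimates \cite[Ch.~IV]{LSU} for $v^i-G(x_i)-(T-t)f^i$, followed by the Arzel\`a--Ascoli theorem, give a regular solution. Its bounds are uniform over bounded horizons and bounded families of data. The argument works for any terminal data with bounded gradient and bounded H\"older Hessian.

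As $T-t\to0$, the pair $(p_j,D_jp_j)$ tends uniformly to $(G'(x_j),G''(x_j))$. By (A3), the set where $G'$ is near a threshold is bounded, and $G''$ is bounded away from zero there. This proves the second assertion and case (i).

For (ii) and (iii), let $V$ be the regular solution of
\[
V_t+\tfrac12V_{xx}+H(V_x)+F=0,\qquad V(T)=G.
\]
The bounded continuous function $n=V_{xx}$ is a weak solution of $n_t+\frac12n_{xx}+(A(V_x)n)_x+F''=0$, with $F''\ge0$ and $n(T)=G''>0$. A uniformly parabolic operator in divergence form with bounded coefficients has a fundamental solution bounded below by a Gaussian \cite{Ar}. Thus $V_{xx}>0$. The Feynman--Kac formula gives
\[
V_x(t,x)\to G'(\pm\infty)+(T-t)F'(\pm\infty)\qquad\text{as }x\to\pm\infty,
\]
uniformly in $t$. Since $F'(-\infty)\le0\le F'(+\infty)$, the set where $V_x$ is near a threshold is bounded. So $V_{xx}$ is bounded away from zero there.

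In case (ii), $v^i-V(t,x_i)$ solves a linear equation with bounded drift, zero terminal value and a source of order $\kappa$. It is therefore $O(\kappa)$. By interpolation with the Schauder bounds, its first two space derivatives tend to zero uniformly as $\kappa\to0$, which gives (A5).

In case (iii), take $v^i=V(t,x_i)+\frac1N\sum_{j\ne i}w(t,x_j)$, where $w_t+\frac12w_{xx}+A(V_x)w_x+F_2=0$ and $w(T)=0$.
\end{proof}

From now on $v$ is a fixed regular solution, namely the one in (A5) when that is assumed. Let $\xi_j(t,x)\in\R^N$ have entries $\xi_j^i=D_jv^i(t,x)$ for $i\ne j$, and $\xi_j^j=0$. This vector is the effect on the other players of a push by player $j$.

\begin{proposition}\label{corner}
Assume \emph{(A1)--(A4)}. There are $T_1<T$ and a $\frac12$-H\"older curve $x^*:[T_1,T]\to\R^N$ such that $p_j(t,x^*(t))=-\gamma_1$ for all $j$. For $t\in[T_1,T)$, the vectors $\xi_j(t,x^*(t))$ form a basis of $\R^N$.
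\end{proposition}

\begin{proof}
At $(T,x_*\one)$ we have $p=-\gamma_1\one$ and $D_xp=G''(x_*)\,\mathrm{Id}$. The implicit function theorem gives the curve, which inherits the H\"older continuity of $p$ in $t$.

The function $w=v^i-G(x_i)$ vanishes at $T$ and solves $w_t+\frac12\Delta w+B\cdot\nabla w+h^i=0$, with $B$ bounded and
\[
h^i=f^i+b^iG'(x_i)+\tfrac12G''(x_i)+H(G'(x_i)).
\]
The gradient of $h^i$ is bounded and uniformly continuous. Duhamel's formula gives first $\|\nabla w(t)\|_\infty\le C(T-t)$, and then $\nabla w=(T-t)(\nabla h^i+o(1))$ uniformly as $t\to T$. For $j\ne i$ we have $D_jh^i(x_*\one)=e_*/N$. So the matrix with columns $\xi_j(t,x^*(t))$ is
\[
\frac{T-t}{N}\bigl(e_*(\one\one^{\top}-\mathrm{Id})+o(1)\bigr).
\]
The eigenvalues of $\one\one^{\top}-\mathrm{Id}$ are $N-1$ and $-1$, so this matrix is invertible for $t<T$ close to $T$.
\end{proof}

Transversality enters through the following estimate.

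\begin{lemma}\label{slice}
Assume \emph{(A1)--(A5)}. For Borel $h:\R\to[0,\infty)$ and $0<\tau\le2T$,
\begin{equation}\label{slicing}
P_\tau\bigl[h(p_j(t,\cdot))\bigr]\le\sup_{p\notin\mathcal B}h(p)+C\tau^{-1/2}\sup_{|J|=\sqrt\tau}\int_Jh,
\end{equation}
where $J$ ranges over intervals. In particular, for every $Z>0$,
\begin{equation}\label{shift}
P_\tau\bigl[A(p_j(t,\cdot)-Z)-A(p_j(t,\cdot)+Z)\bigr]\le CZ\tau^{(\beta-1)/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix all variables but $x_j$. Since $p_j$ increases while it is in $\mathcal B$, it visits each of the two components of $\mathcal B$ on at most one interval. Its slope there lies in $[\eta,C]$. Cut the line into pieces of length $\sqrt\tau$. By a change of variables, the integral of $(h1_{\mathcal B})(p_j)$ over each piece is at most $C\sup_J\int_Jh$. The maxima of the one-dimensional Gaussian density over the pieces sum to at most $C\tau^{-1/2}$. This proves \eqref{slicing}.

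Estimate \eqref{shift} is trivial if $Z\ge\eta/2$. Otherwise, $h(p)=A(p-Z)-A(p+Z)$ is at most $CZ$ outside $\mathcal B$, and
\[
\int_Jh=\int_{-Z}^Z\int_J|A'(p+\zeta)|\,dp\,d\zeta\le CZ|J|^\beta .\qedhere
\]
\end{proof}

\subsection{Perturbations of the Markovian NE}

For a profile $\alpha$, put
\[
d^i=\sum_{j=1}^N(\alpha^j-\varphi^j)D_jv^i+c(\alpha^i)-c(\varphi^i),
\]
evaluated at $(t,X_t)$. Note that $|d|\le C|\alpha-\varphi|$.

\begin{definition}[Perturbation]
A \emph{perturbation} on a stochastic interval is a progressively measurable triple $(y,z,\alpha)$ with values in $\R^N\times\R^{N\times N}\times\R^N$, such that $\int|z|^2dt<\infty$ a.s.\ and
\begin{equation}\label{pert}
\alpha^i=A(p_i+z^{ii}),\qquad dy^i=-d^i\,dt+z^i\cdot dW,\qquad dW=dX-(b+\alpha)\,dt .
\end{equation}
\end{definition}

A perturbation is determined by $z$ and the initial value of $y$. Perturbations can be concatenated, and a vector known at the initial time can be added to $y$. The optimality of $\alpha^i$ for $p_i+z^{ii}$, and of $\varphi^i$ for $p_i$, gives
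\begin{equation}\label{own}
0\le(\alpha^i-\varphi^i)p_i+c(\alpha^i)-c(\varphi^i)\le|z^{ii}|\,|\alpha^i-\varphi^i|.
\end{equation}
The next statement is the usual BSDE characterization of equilibria (see \cite{HLP}, \cite{QZ}), centered at $v$.

\begin{proposition}\label{char}
Assume \emph{(A1)--(A3)}. A profile $\alpha$ is an NE from $(s,x)$ if and only if it belongs to a perturbation on $[s,T]$ with $y$ bounded and $y_T=0$. Its cost vector is then $v(s,x)+y_s$.
\end{proposition}

\begin{proof}
Let $Y^i_t$ be the conditional expected cost of player $i$ on $[t,T]$ under $\alpha$. By martingale representation, $dY^i=-(f^i+c(\alpha^i))dt+Z^i\cdot dW$, and $\int|Z|^2dt$ has all moments. By It\^o's formula, $y=Y-v(t,X)$ and $z=Z-\nabla v(t,X)$ solve $dy=-d\,dt+z\,dW$ with $y_T=0$. Since $d$ is bounded, so is $y$, and this is the only bounded solution for the given $\alpha$.

If player $i$ switches to $\tilde\alpha$, her cost changes by
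\[
\tilde\E\int_s^T\bigl(\tilde\alpha Z^{ii}+c(\tilde\alpha)-\alpha^iZ^{ii}-c(\alpha^i)\bigr)dt,
\]
where $\tilde\E$ refers to the new law. All the laws are equivalent. Hence this quantity is nonnegative for every $\tilde\alpha$ exactly when $\alpha^i=A(Z^{ii})$ a.e.
\end{proof}

The same computation can be made conditionally on any stopping time. Every NE is thus almost surely subgame perfect.

For a matrix field $z(t,x)$, let $\Phi^i[z]=(b+\alpha)\cdot z^i+d^i$, with $\alpha^j=A(p_j+z^{jj})$. Suppose that $w$ has a bounded gradient and is a mild solution of
\begin{equation}\label{markov}
\partial_tw+\tfrac12\Delta w+\Phi[\nabla w]=0 .
\end{equation}
Then $y=w(t,X)$ and $z=\nabla w(t,X)$ define a perturbation, by the It\^o--Krylov formula. Put
\[
\mathcal R[z](t)=\int_t^{t_1}P_{r-t}\Phi[z](r)\,dr.
\]
If (A5) holds and $|z|\le Z$, then \eqref{shift} and \eqref{gauss} give, on $[t_1-\tau,t_1]$,
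\begin{equation}\label{duhamel}
|\mathcal R[z]|\le CZ\tau^{(1+\beta)/2},\qquad|\nabla\mathcal R[z]|\le CZ\tau^{\beta/2}.
\end{equation}

The first elementary perturbation makes $y$ vanish unless the state reaches a prescribed ball. The price is a bounded factor in the size of $y$.

\begin{lemma}\label{transport}
Assume \emph{(A1)--(A5)}. For every $M\ge1$ there are $K(M)\ge1$ and $\tau_0(M)>0$ with the following property. Let $\tau\le\tau_0(M)$, $[t_1-\tau,t_1]\subset[0,T]$, $t\in[t_1-\tau,t_1-\tau/2]$ and $|x-x'|\le M\sqrt\tau$. From $X_t=x$ and any $y_t\in\R^N$, there is a perturbation on $[t,t_1]$ such that
\[
|y|\le K(M)|y_t|,\qquad y_{t_1}=0\ \text{ unless }\ |X_{t_1}-x'|\le\sqrt\tau/M .
\]
The data $(t,x,y_t)$ may be a stopping time and random variables known at that time.
\end{lemma}

\begin{proof}
Let $\psi$ be a fixed nonnegative smooth bump function, rescaled to the ball of radius $\sqrt\tau/M$ about $x'$. In this proof constants may depend on $M$. We have $\psi\le1$, $|\nabla\psi|\le C/\sqrt\tau$ and $P_{t_1-t}\psi(x)\ge1/C$.

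For a continuous field $z$ on $[t_1-\tau,t_1]\times\R^N$ with $|z|\le Z$, set
\[
w(r)=\lambda P_{t_1-r}\psi+\mathcal R[z](r),
\]
where $\lambda\in\R^N$ is determined by $w(t,x)=y_t$. By \eqref{duhamel},
\[
|w|\le C\bigl(|y_t|+Z\tau^{(1+\beta)/2}\bigr),\qquad|\nabla w|\le C_0\bigl(|y_t|/\sqrt\tau+Z\tau^{\beta/2}\bigr).
\]
Choose $Z=2C_0|y_t|/\sqrt\tau$ and $C_0\tau_0^{\beta/2}\le\frac12$. Then $z\mapsto\nabla w$ maps the convex set $\{|z|\le Z\}$ into itself. It is continuous for locally uniform convergence. Its range is equicontinuous, because $\Phi[z]$ is bounded. The Schauder--Tychonoff theorem gives a fixed point. The corresponding $w$ solves \eqref{markov} with $w(t_1)=\lambda\psi$, and yields the required perturbation.

The set of fixed points is compact, and it depends upper semicontinuously on $(t,x,y_t)$. It therefore has a Borel selection, which gives the last assertion.
\end{proof}

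The second elementary perturbation reduces $y$ by a large factor on almost every path, when all players are near their thresholds. Fix $s<t_a<t_b<T$ with $t_a\ge T_1$. Constants may now depend on $t_a$ and $t_b$.

\begin{lemma}\label{reduce}
Assume \emph{(A1)--(A5)}. There is $M\ge1$ with the following property. Let $\delta>0$, $0<\ell\le1/M$, $\ell I(\delta)\ge M$ and $t_a\le t\le t_b-M^2\ell^2$. If $|X_t-x^*(t)|\le\ell$ and $|y_t|\le\delta^2$, there is a perturbation on $[t,\rho]$, for a stopping time $\rho\le t+M^2\ell^2/2$, along which $|X-x^*(t)|\le M\ell$ and $|y|\le M|y_t|$, and for which
\[
|y_\rho|\le M\bigl(\ell^{\beta/2}+(\ell I(\delta))^{-1/2}\bigr)|y_t|\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
By choosing $M$ last, we may assume that $\ell$ is small and $\ell I(\delta)$ is large. Since $I(\delta)\le1+\theta^2/\delta$, this implies $\delta<\ell$.

\emph{Step 1. The overshoots.} Let $U^i_r=-\gamma_1-p_i(r,X_r)$. Differentiating \eqref{nash} shows that, in the sense of distributions,
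\[
|(\partial_t+\tfrac12\Delta)p_i|\le C\Bigl(1+\sum_l|A'(p_l)|\Bigr).
\]
The right side is locally integrable by (A5), which also justifies the chain rule. Moreover, $\nabla p_i$ is continuous, and $X_r$ has a bounded density for $r\ge t_a$. It\^o's formula for mollifications of $p_i$ therefore passes to the limit.

Thus $U^i$ is a continuous semimartingale under any profile. As long as $|U^l|<\eta$ for all $l$, we have
\begin{equation}\label{U}
\varphi^i=a(U^i),\qquad \eta^2\le\frac{d\langle U^i\rangle}{dr}\le C_2,\qquad|\text{drift of }U^i|\le C\Bigl(1+\sum_la'(U^l)\Bigr).
\end{equation}
Also, $|U^i_r|\le C\,\mathrm{dist}_r$, where $\mathrm{dist}_r=|X_r-x^*(t)|+\sqrt{r-t}$.

\emph{Step 2. Reduction to one direction.} Write $\xi_j=\xi_j(t,x^*(t))$. By Proposition \ref{corner}, $y_t=\sum_j\nu_j\xi_j$ with $|\nu_j|\le C|y_t|$. It suffices to prove the following claim.

Suppose that, at a stopping time $\rho_0$, $\mathrm{dist}_{\rho_0}\le\ell$ and $y=\nu\xi_j$ with $0<|\nu|\le C\delta^2$. Then there is a perturbation along which $\mathrm{dist}\le C\ell$ and $|y|\le C|\nu|$, and which ends with
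\begin{equation}\label{claim}
|y|\le C\bigl(\ell^{\beta/2}+(\ell I(\delta))^{-1/2}\bigr)|\nu|.
\end{equation}
Indeed, we apply the claim for $j=1,\dots,N$ in turn, multiplying $\ell$ by a constant each time. The other terms of the sum and the earlier errors are carried along as constants.

Below, integrals and quadratic variations start at $\rho_0$, $U=U^j$, and $\pm$ is the sign of $\nu$. Fix $c_1>0$ such that, for a standard normal variable $\mathcal N$,
\begin{equation}\label{timevalue}
\E|u+\ell\mathcal N|-|u|\ge c_1\ell\qquad\text{for }|u|\le|U_{\rho_0}|+\ell .
\end{equation}
Since $|U_{\rho_0}|\le C\ell$, the constant $c_1$ can be chosen deterministic and independent of $\ell$.

\emph{Step 3. The incentive for player $j$.} Let $h(u)=a'(2u)1_{\{\delta\le2u\le\ell\}}$ and $Q=\int h^2$. As $\int_\ell^\infty a'^2\le\theta^2/\ell$, we have
\[
\ell Q\ge\tfrac12\bigl(\ell I(\delta)-\ell-\theta^2\bigr)\ge\tfrac14\ell I(\delta).
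\]
For $0\le\lambda\le\delta^2/(2\theta)$ we have $\lambda h(u)\le u$ on the support of $h$. Concavity then gives
\[
e(u):=|a(u\pm\lambda h(u))-a(u)|\ge\lambda h(u)^2 .
\]
The integral of $e$ is continuous in $\lambda$, and $\ell Q$ is large. We can therefore take the least $\lambda$ in this range for which
\begin{equation}\label{ebar}
\int e=\bar e:=\frac{2C_2|\nu|}{c_1\ell}.
\end{equation}
It satisfies $\lambda\le\bar e/Q$.

Set $z^{jj}=\mp\lambda h(U)$, and set the other entries of $z^j$ to zero. Then $\alpha^j-\varphi^j=\pm e(U)$. This defines $W^j$, and hence
\[
m_r=Q^{-1/2}\int^rh(U)\,dW^j,
\]
as functionals of $X$, before the controls of the other players are chosen.

\emph{Step 4. A process that reaches zero.} Let $Z=C_3\bar e$, with $C_3$ to be fixed in Step 5, and let
\[
S(u)=\bigl(a(u+Z)-a(u-Z)\bigr)1_{\{|u|\le\sqrt\ell\}}.
\]
By the H\"older continuity of $a$,
\begin{equation}\label{masses}
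\int S\le CZ\ell^{\beta/2},\qquad\int_0^{\sqrt\ell}a'\le C\ell^{\beta/2}.
\end{equation}
Form a list of $2N+2$ pairs $(i,\pi)$, each made of a player and a probability density on $\R$. The first two are $(j,e/\bar e)$ and $(j,h^2/Q)$. The others pair each player with the normalizations of $S$ and of $a'1_{(0,\sqrt\ell)}$. The constants in the rest of this step do not depend on the last $2N$ densities, and hence not on $C_3$.

For each pair put
\[
\Psi_\pi(u)=\int|u-u'|\,\pi(u')\,du',\qquad\Lambda^{i,\pi}_r=\int^r\pi(U^i)\,d\langle U^i\rangle .
\]
Then $|\Psi_\pi'|\le1$, and the It\^o--Tanaka formula gives $d\Psi_\pi(U^i)=\Psi'_\pi(U^i)dU^i+d\Lambda^{i,\pi}$. Define
\begin{align*}
\Pi_r&=\frac2\ell\int^r(X-X_{\rho_0})\cdot dX-\sum_{(i,\pi)}\int^r\Psi'_\pi(U^i)\,dU^i+\eta^2\int^rm\,dm,\\
\Sigma_r&=\frac{|X_r-X_{\rho_0}|^2}{\ell}+\sum_{(i,\pi)}\Lambda_r^{i,\pi}+m_r^2 .
\end{align*}
Let $\rho'$ be the first time at which $\langle U\rangle=\ell^2$ or some $|U^l|=\eta$. Up to $\rho'$, \eqref{U} and the regularity of $v$ give
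\[
r-\rho_0\le\ell^2/\eta^2,\qquad\eta^2\langle m\rangle\le\Lambda^{j,h^2/Q},\qquad|U^i_r-U^i_{\rho_0}|\le C(|X_r-X_{\rho_0}|+\ell).
\]
Evaluating the integrals in $\Pi$ by It\^o's formula and using Young's inequality, we obtain
\begin{equation}\label{Pi}
\Pi_r\ge\tfrac12\eta^2\Sigma_r-C_1\ell\qquad\text{on }[\rho_0,\rho'].
\end{equation}

Next let $\Psi=\Psi_{e/\bar e}$ and, with the one-dimensional heat semigroup,
\[
\Gamma_r=P_{\ell^2-\langle U\rangle_r}\Psi(U_r)-\Psi(U_r).
\]
Then $0\le\Gamma\le\ell$, and $\Gamma=0$ when $\langle U\rangle=\ell^2$. By \eqref{timevalue}, $\Gamma_{\rho_0}\ge c_1\ell$. Moreover, $d\Gamma=\chi\,dU-d\Lambda^{j,e/\bar e}$ for a process $\chi$ with $|\chi|\le2$. Define
\[
L_r=|\nu|-\int^re(U)\,dr'+\frac{\bar e}{C_2}\Bigl(\int^r\chi\,dU-\frac{c_1}{4C_1}\Pi_r\Bigr).
\]
One may think of $L$ as the change in effort that player $j$ still owes. By \eqref{U}, $\int e(U)\,dr'\ge(\bar e/C_2)\Lambda^{j,e/\bar e}$. Together with \eqref{ebar} and \eqref{Pi}, this gives
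\begin{equation}\label{barrier}
L_r\le\frac{\bar e}{C_2}\Bigl(\Gamma_r-\frac{c_1\ell}{4}-\frac{c_1\eta^2}{8C_1}\Sigma_r\Bigr)\qquad\text{on }[\rho_0,\rho'].
\end{equation}
While $L\ge0$, this forces $\Sigma\le C\ell$, so that $\mathrm{dist}\le C\ell$ and $|U^l|\le C\ell<\sqrt\ell<\eta$ for all $l$. It also forces $\Gamma>0$. Hence $L$ reaches zero at a first time $\rho_1<\rho'$. On $[\rho_0,\rho_1]$ we have
\begin{equation}\label{path}
0\le L\le C|\nu|,\qquad \mathrm{dist}\le C\ell,\qquad m^2\le C\ell,\qquad\int\pi(U^i)\,dr\le C\ell\ \text{ for each listed pair}.
\end{equation}

\emph{Step 5. The other players.} Write the martingale part of $L$ as $\int\zeta\cdot dW$. The vector $\zeta$ is an explicit functional of $X$, and does not depend on the controls of the players $i\ne j$. Since $m$ is driven by $W^j$ alone, \eqref{path} gives $|\zeta^i|\le C\bar e$ for $i\ne j$, with a constant independent of $C_3$.

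Set $z^i=\pm\xi_j^i\zeta$ for $i\ne j$, and fix $C_3$ so that $|z^{ii}|\le Z$. This completes the definition of the perturbation on $[\rho_0,\rho_1]$. Since $Z\le C\delta^2/\ell\le C\ell$, the upper threshold plays no role, and $|\alpha^i-\varphi^i|\le S(U^i)$. By \eqref{ebar}, \eqref{masses} and \eqref{path},
\begin{equation}\label{errors}
\int e(U)\,dr\le C|\nu|,\qquad\sum_{i\ne j}\int|\alpha^i-\varphi^i|\,dr\le C|\nu|\ell^{\beta/2},\qquad\sum_l\int a'(U^l)\,dr\le C\ell^{1+\beta/2}.
\end{equation}

By \eqref{U}, the drift of $L$ differs from $-e(U)$ by at most $C\bar e(1+\sum_la'(U^l))$. The integral of this difference is at most $C|\nu|\ell^{\beta/2}$. Also, $|D_jv^i(r,X_r)-\xi_j^i|\le C\ell$ for $i\ne j$. The martingale parts of $y^i$ and $\pm\xi_j^iL$ coincide, so \eqref{pert} and \eqref{errors} give
\[
|y^i\mp\xi_j^iL|\le C|\nu|\ell^{\beta/2}\qquad(i\ne j).
\]
For player $j$, we use \eqref{own} with $|z^{jj}|\le\ell$ to get
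\[
|y^j|\le\lambda\sqrt Q\,|m|+C|\nu|\ell^{\beta/2}\le C|\nu|\bigl((\ell Q)^{-1/2}+\ell^{\beta/2}\bigr).
\]
As $L_{\rho_1}=0$, the claim \eqref{claim} follows.
\end{proof}

\subsection{Proof of Main Theorem}

Assume (A5), and let $w$ be the difference between another regular solution and $v$. It solves \eqref{markov} with $w(T)=0$. If $w(t_1)=0$, then \eqref{duhamel} shows that $Z=\sup_{[t_1-\tau,t_1]\times\R^N}|\nabla w|$ satisfies $Z\le CZ\tau^{\beta/2}$. So $w=0$ on an interval of fixed length before $t_1$, and by iteration $w=0$ everywhere.

\paragraph{Proof of Main Theorem a)}
Let $\alpha$ be an NE, with the perturbation given by Proposition \ref{char}. Write $\E_t$ for conditional expectation at time $t$ under $\mathbb P^\alpha$, and set
\[
\mathcal D(t)=\sup_{t\le t'\le T}\Bigl\|\E_{t'}\int_{t'}^T|\alpha-\varphi|\,dr\Bigr\|_\infty ,
\]
with $\mathcal D=0$ after $T$. This function is nonincreasing and Lipschitz. By \eqref{pert}, $|y_r|\le C\mathcal D(t)$ for $r\ge t$. It\^o's formula for $|y|^2$ then gives
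\begin{equation}\label{energy}
\E_t\int_t^T|z|^2dr\le2\,\E_t\int_t^T|y|\,|d|\,dr\le C\mathcal D(t)^2 .
\end{equation}

For $\delta\in(0,1)$, define $A_\delta$ like $A$, with $(a-a(\delta))^+$ in place of $a$. Let
\[
\mu_\delta(p)=\sup_{\zeta\ne0}\frac{|A_\delta(p+\zeta)-A_\delta(p)|}{|\zeta|}.
\]
Since $|A-A_\delta|\le C\delta^\beta$,
\begin{equation}\label{point}
|\alpha^j-\varphi^j|\le|z^{jj}|\,\mu_\delta(p_j)+C\delta^\beta .
\end{equation}
Outside $\mathcal B$, the function $\mu_\delta$ is bounded uniformly in $\delta$. It is also dominated by the uncentered Hardy--Littlewood maximal function of $A_\delta'$, so $\int\mu_\delta^2\le CI(\delta)$.

The drift of $X$ is bounded. Iterating Duhamel's formula with \eqref{gauss} shows that, given the past at time $t$, $X_{t+u}$ has a density at most $Cg_{2u}(\cdot-X_t)$. Hence \eqref{slicing} gives
\[
\E_t\,\mu_\delta\bigl(p_j(t+u,X_{t+u})\bigr)^2\le CI(\delta)u^{-1/2}.
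\]
By the Cauchy--Schwarz inequality and \eqref{energy},
\[
\E_t\int_{(t+\tau)\wedge T}^{(t+2\tau)\wedge T}|z^{jj}|\,\mu_\delta(p_j)\,dr\le C\sqrt{I(\delta)}\,\tau^{1/4}\,\mathcal D(t+\tau).
\]
Sum over dyadic $\tau$, and use \eqref{point} and the monotonicity of $\mathcal D$. For all $t\in[s,T]$ and $\delta\in(0,1)$, we obtain
\begin{equation}\label{volterra}
\mathcal D(t)\le C_4\delta^\beta+C_4\sqrt{I(\delta)}\int_0^\infty u^{-3/4}\,\mathcal D(t+u)\,du .
\end{equation}

Suppose that $\mathcal D(s)>0$. For large $n$, let $t_n$ be the last time at which $\mathcal D=2^{-n}$. The gaps $\Delta_n=t_{n+1}-t_n$ are summable, and $\mathcal D$ vanishes after $\lim t_n$. Define $\delta_n$ by $C_4\delta_n^\beta=2^{-n-1}$. Then \eqref{volterra} at $t_n$ yields
\[
2^{-n-1}\le4C_4\sqrt{I(\delta_n)}\sum_{m\ge n}2^{-m}\Delta_m^{1/4}.
\]
By Jensen's inequality, $I(\delta_n)^{-2}\le C\sum_{m\ge n}2^{n-m}\Delta_m$. Hence $\sum_nI(\delta_n)^{-2}<\infty$. As $(\delta_n)$ is geometric and $I$ is monotone, this means that $\mathcal I<\infty$, contrary to the hypothesis. So $\mathcal D(s)=0$, and $\alpha=\varphi(t,X_t)$ a.e. \hfill$\square$

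\paragraph{Proof of Main Theorem b)}
Fix $t_a,t_b$ and $M$ as in Lemma \ref{reduce}. Let $M'=2M+[x^*]_{1/2}$, where $[x^*]_{1/2}$ is the H\"older constant of $x^*$, and let $K=K(M')$ be given by Lemma \ref{transport}. Define
\[
\ell_n=(8KM)^2\max_{0\le m\le n}\frac{2^{m-n}}{I(2^{-m})}.
\]
Then $\ell_nI(2^{-n})\ge(8KM)^2$ and $\ell_{n+1}\ge\ell_n/2$. Since $\mathcal I<\infty$,
\[
\sum_n\ell_n^2\le C\sum_mI(2^{-m})^{-2}<\infty .
\]
Choose $n_0$ so large that $\sum_{n\ge n_0}M^2\ell_n^2\le t_b-t_a$ and, for all $n\ge n_0$,
\[
\ell_n\le1/M,\qquad M\ell_n^{\beta/2}\le1/(8K),\qquad M^2\ell_n^2\le\tau_0(M').
\]
Put $t_{n_0}=t_a$ and $t_{n+1}=t_n+M^2\ell_n^2$. Consider the property
\begin{equation}\label{Hn}\tag{H$_n$}
|y_{t_n}|\le4^{-n},\qquad y_{t_n}=0\ \text{ unless }\ |X_{t_n}-x^*(t_n)|\le\ell_n .
\end{equation}

We first show that a perturbation satisfying (H$_n$) extends to one satisfying (H$_{n+1}$). Where $y_{t_n}=0$, continue with $z=0$. Elsewhere, apply Lemma \ref{reduce} with $\ell=\ell_n$ and $\delta=2^{-n}$. At a stopping time $\rho$ in the first half of $[t_n,t_{n+1}]$, this gives $|y_\rho|\le4^{-n}/(4K)$. With $\tau=M^2\ell_n^2$, we also have
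\[
|X_\rho-x^*(t_{n+1})|\le M'\sqrt\tau,\qquad\sqrt\tau/M'\le\ell_n/2\le\ell_{n+1}.
\]
Lemma \ref{transport} with $x'=x^*(t_{n+1})$ now gives (H$_{n+1}$). Throughout $[t_n,t_{n+1}]$ we have $|y|\le M4^{-n}$.

Starting from (H$_{n_0}$) and repeating, we find that $y_t\to0$ as $t$ increases to $t_\infty=\lim t_n\le t_b$. Put $y=0$ and $z=0$ on $[t_\infty,T]$. Since $y$ and $d$ are bounded, $\int z\,dW$ is a bounded martingale under the resulting profile, and so $\int|z|^2dt<\infty$. By Proposition \ref{char}, \emph{every bounded perturbation on $[s,t_a]$ that satisfies \emph{(H$_{n_0}$)} extends to an NE.}

It remains to reach (H$_{n_0}$) from $(s,x)$. Divide $[s,t_a]$ into $J$ intervals of length $\tau=(t_a-s)/J$, and divide the segment from $x$ to $x^*(t_a)$ into $J$ equal steps. For large $J$, each step is shorter than $\sqrt\tau$, and moreover $\tau\le\tau_0(2)$ and $\sqrt\tau/2\le\ell_{n_0}$. Apply Lemma \ref{transport} with $M=2$ on each interval, aiming at the successive division points. This gives (H$_{n_0}$) for every initial vector with
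\[
|y_s|\le4^{-n_0}K(2)^{-J}.
\]
Hence $v(s,x)+y_s\in\mathcal E(s,x)$ for all such $y_s$. \hfill$\square$

\paragraph{Proof of Main Theorem c)}
By Proposition \ref{exist}, the inequality in (A5) holds on $[T-T_0,T]$. Choose $t_a>T-T_0$. The extension from (H$_{n_0}$) to an NE uses (A5) only at times in $[T-T_0,T]$, so it remains valid.

Let $\psi:\R^N\to\R^N$ be smooth, with $|\psi|\le4^{-n_0}$ and with support in the ball of radius $\ell_{n_0}$ about $x^*(t_a)$. Solve \eqref{nash} on $[s,t_a]$ with terminal data $v(t_a,\cdot)+\psi$, as in Proposition \ref{exist}. Its difference with $v$ solves \eqref{markov} and gives a bounded perturbation with $y_{t_a}=\psi(X_{t_a})$. This perturbation satisfies (H$_{n_0}$), so it extends to an NE. The continuation cost of that NE at $t_a$ is $v(t_a,X_{t_a})+\psi(X_{t_a})$. Since $X_{t_a}$ has full support, distinct functions $\psi$ give distinct NEs. \hfill$\square$

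\end{document}
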